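# A Globally Linear and Polynomial-Time One-Sweep Method for the Pentadiagonal $P_0$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that finds an exact solution of every rational pentadiagonal $P_0$-matrix linear complementarity problem whose solution set is nonempty and bounded. Its running time is polynomial in the bit length of the data. Neither nonsingularity, strict complementarity nor a bound on the handicap is assumed. The result holds for a larger class of matrices, defined by a rank condition, which contains the Murty, Fathi and Ahn test matrices. For $P$-matrices it settles the five-diagonal case of a question of Gärtner and Sprecher; wider bands remain open. Each iteration consists of one dynamic programming sweep and one reweighting, and contracts a potential by the factor $\sqrt e/2$. The polynomial bound has high degree, so the result is theoretical.

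**Key words:** $P_0$-matrix linear complementarity problem, banded matrix, polynomial-time algorithm, global linear convergence, multiplicative weights

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $x\in R^n$ with

$$x\ge 0,\qquad y=Mx+q\ge 0,\qquad x^Ty=0. \tag{1.1}$$

The matrix $M$ is a $P_0$-matrix if it has no negative principal minor, and a $P$-matrix if all its principal minors are positive. Solvability of the $P_0$-LCP is NP-complete [12]. Algorithms for it are therefore commonly studied under the following hypothesis, which always holds for $P$-matrices.

ASSUMPTION 1.1. *Problem (1.1) has a solution, and its solutions form a bounded set.*

Smoothing and non-interior methods have a well-developed convergence theory; see, e.g., [1, 10, 15]. Zhang and Zhang [17] proposed a one-step smoothing Newton method for the $P_0$-LCP and studied its global linear and local quadratic convergence under Assumption 1.1 and a nonsingularity condition. Their contraction factor is built from the step lengths of the run itself, so it gives no iteration count in advance. They tested the method on the Murty, Fathi and Ahn problems, and expected it to be efficient on large sparse problems. This raises the question whether Assumption 1.1 and the structure of $M$ can by themselves guarantee efficient solvability.

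Polynomial bounds are known for smoothing Newton methods on symmetric cone programs [6] and for interior-point methods on monotone LCPs. For sufficient matrices, interior-point bounds depend polynomially on the handicap of $M$ [12]. Ma, Végh and Vladu [13] recently reduced this dependence to a square root, and E.-Nagy and Végh [7] replaced the handicap by its infimum over row scalings. That infimum can be exponential in the bit length even for pentadiagonal $P$-matrices (Example 5.2).

For banded matrices, efficient methods for the tridiagonal Minkowski case are classical [5]. The closest earlier result is due to Gärtner and Sprecher [9], who solved tridiagonal and Hessenberg $P$-matrix LCPs in polynomial time. They cut the problem at the last nonbasic variable, which leaves polynomially many candidate bases. They observed that this argument fails from five diagonals on, and asked whether fixed bandwidth admits a polynomial algorithm.

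We answer the question for five diagonals, and for $P_0$-matrices under Assumption 1.1. Call $M$ *narrow* if

$$\operatorname{rank}M_{<\ell,>\ell}\le 1\quad\text{and}\quad \operatorname{rank}M_{>\ell,<\ell}\le 1\qquad(\ell=1,\dots,n). \tag{1.2}$$

Here $M_{<\ell,>\ell}$ is the submatrix with rows $i<\ell$ and columns $j>\ell$. A pentadiagonal matrix, meaning $M_{ij}=0$ for $|i-j|>2$, is narrow because each block in (1.2) has at most one nonzero entry. Our results are as follows.

(i) Under Assumption 1.1, a $P_0$-LCP with rational data and a narrow matrix can be solved exactly in polynomial time. A fixed number of arbitrary additional rows and columns is allowed, provided the whole matrix is $P_0$ (Theorem 4.5).

(ii) Whether a rational narrow matrix is a $P$-matrix, or a $P_0$-matrix, can be decided in polynomial time (Corollary 4.6).

(iii) Without Assumption 1.1, solvability is NP-complete for narrow $P_0$-matrices. If the second rank bound in (1.2) is raised to two, the recognition problems in (ii) become coNP-complete (Propositions 5.3 and 5.4).

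The method does not follow a smoothing path. It finds a chain of local solutions whose interface values agree only up to a coarse partition. We show that a wrong chain always visits a cell of small weight containing one of the true interface values. We cannot tell which cell this is, but doubling the weights of all visited cells of small weight still makes progress. The argument needs a short description of certain cones of sign-reversed vectors, and condition (1.2) supplies one.

The doubling argument is modelled on Clarkson's reweighting [2]. Dynamic programming over discretized interfaces is familiar from approximation algorithms such as [11]. Cutting at the last zero comes from [9], although we apply it to sign-reversed vectors instead of solutions.

Section 2 states the method, and Section 3 proves its linear rate. Section 4 constructs the cones and derives the polynomial bound. Section 5 contains examples and the hardness results, and Section 6 concludes.

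We write $u\circ v$ for the componentwise product and $\operatorname{Im}A$ for the column space of $A$. Subscripts such as $\le k$ and $>k$ select indices from $\{1,\dots,n\}$, and empty sums are zero. "Polynomial" refers to the binary length of the input. We use two groups of standard facts.

- $M$ is a $P$-matrix if and only if $d\circ Md\le0$ implies $d=0$. In that case (1.1) has exactly one solution. If $M$ is $P_0$, then $M+\varepsilon I$ is a $P$-matrix for every $\varepsilon>0$ [3].
- Rational linear programs and systems of weak and strict linear inequalities can be solved in polynomial time. Continued fractions find, in polynomial time, the fraction with denominator at most $Q$ that is nearest to a given rational number [16].

## 2. A One-Sweep Reweighting Method

In Sections 2 and 3, $n\ge2$, the data are integral, and $M$ is a $P$-matrix. Let $x^*$ be the solution of (1.1). Let $U\ge1$ bound the absolute values of the entries of $M$ and $q$, and put

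$$H=n!\,(U+1)^n. \tag{2.1}$$

By Cramer's rule, the entries of $x^*$ lie in $[0,H]$ and have a common denominator at most $H$.

For $0\le k\le n$, define the *state* of $x$ at the cut $k$ by

$$s^k(x)=\big(M_{\le k,>k}\,x_{>k},\ M_{>k,\le k}\,x_{\le k}\big)\in R^n .$$

Its $i$th entry is the contribution to row $i$ from the other side of the cut. The states form the subspace

$$V_k=\operatorname{Im}M_{\le k,>k}\times\operatorname{Im}M_{>k,\le k},$$

and $V_0=V_n=\{0\}$. Let $\rho$ bound the ranks of all the blocks $M_{\le k,>k}$ and $M_{>k,\le k}$. For a narrow matrix we may take $\rho=2$, since these blocks arise from those in (1.2) by adding one row or column.

For $1\le k\le n$, let $T_k$ be the space of triples $(s,\xi,s')\in V_{k-1}\times R\times V_k$ satisfying

$$s_i=s'_i+M_{ik}\xi\quad(i<k),\qquad s'_i=s_i+M_{ik}\xi\quad(i>k). \tag{2.2}$$

Such a triple is determined by $(s_{\ge k},\xi,s'_{\le k})$, so $\dim T_k\le2\rho+1$. Put

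$$\eta_k(s,\xi,s')=s_k+M_{kk}\xi+s'_k,$$

$$S_k=\{(s,\xi,s')\in T_k:\ \xi\ge0,\ \ \eta_k+q_k\ge0,\ \ \xi(\eta_k+q_k)=0\}.$$

A *chain* is a sequence of triples $(u^{k-1},\xi_k,v^k)\in S_k$, $k=1,\dots,n$. We do not require $u^k=v^k$.

Finally, let $C_k$ be the set of all $s\in V_k$ for which some $d\in R^k$ satisfies

$$s_{>k}=M_{>k,\le k}\,d,\qquad d\circ\big(M_{\le k,\le k}\,d+s_{\le k}\big)\le0. \tag{2.3}$$

We call $d$ a *witness* for $s$. The set $C_k$ is a cone, usually not convex, and $C_0=\{0\}$.

LEMMA 2.1. *(a) The triples $(s^{k-1}(x^*),x^*_k,s^k(x^*))$ form a chain.*

*(b) Suppose that $(s,\xi,s')\in T_k$, $s\in C_{k-1}$ and $\xi\,\eta_k(s,\xi,s')\le0$. Then $s'\in C_k$. If moreover $s'=0$, then $\xi=0$ and $s=0$.*

*Proof.* For every $x$, the triple $(s^{k-1}(x),x_k,s^k(x))$ satisfies (2.2) and has $\eta_k=(Mx)_k$. This gives (a).

For (b), let $d$ be a witness for $s$ and put $d'=(d,\xi)$. By (2.2), $s'_{>k}=M_{>k,\le k}d'$ and

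$$M_{\le k,\le k}\,d'+s'_{\le k}=\big(M_{<k,<k}\,d+s_{<k},\ \eta_k(s,\xi,s')\big).$$

Hence $d'$ is a witness for $s'$. If $s'=0$, then $d'\circ M_{\le k,\le k}d'\le0$, so $d'=0$. It follows that $\xi=0$ and $s_{\ge k}=M_{\ge k,<k}d=0$, and (2.2) gives $s_{<k}=0$. □

A *test family* consists of finite sets $\Lambda_k\subset Z^n$, $1\le k\le n-1$, each containing the unit vectors, with the following property:

> If $s,s'\in V_k$ and $\operatorname{sign}\lambda^Ts=\operatorname{sign}\lambda^Ts'$ for all $\lambda\in\Lambda_k$, then $s\in C_k$ if and only if $s'\in C_k$.

Signs take values in $\{-1,0,1\}$. Until Section 4, a test family is regarded as part of the input. A *test* is a pair $p=(k,\lambda)$ with $\lambda\in\Lambda_k$, and $N$ denotes the number of tests. The *true value* of $p$ is $\theta_p=\lambda^Ts^k(x^*)$. Put

$$Q=1+nUH\max_{(k,\lambda)}\|\lambda\|_1 .$$

Every true value lies in $(-Q,Q)$ and is a fraction with denominator at most $Q$. We call such fractions *admissible*.

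Divide $[-Q,Q)$ into $2Q^3$ half-open intervals of length $Q^{-2}$, called *atoms*. Distinct admissible fractions differ by at least $Q^{-2}$, so each atom contains at most one. For every test $p$, the algorithm keeps a positive weight $w_p$ on each atom. Let $W_p$ be the total weight.

The weights define a partition of $[-Q,Q)$ into intervals, the *cells* of $p$. Starting from the left, consider the first atom not yet used.

- If its weight is at most $W_p/(2N)$, take the longest run of consecutive atoms that starts there and has weight at most $W_p/(2N)$. Their union is a *light cell*.
- Otherwise the atom is a run by itself. If it contains an admissible fraction, split it into that single point and the at most two remaining intervals. If not, keep it as one cell. These cells are not light.

Two consecutive runs together weigh more than $W_p/(2N)$. Hence there are at most $4N$ runs and at most $12N$ cells. By construction,

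$$\text{the cell containing }\theta_p\text{ is either light or a single point.} \tag{2.4}$$

A chain is *compatible* if, for every test $p=(k,\lambda)$, the numbers $\lambda^Tv^k$ and $\lambda^Tu^k$ lie in the same cell of $p$. We say that the chain *visits* this cell.

**Algorithm 2.1** (*One-sweep reweighting method*)

**Step 0.** Give every atom weight one for every test. Set $t:=0$.

**Step 1.** Form the cells of every test.

**Step 2.** Find a compatible chain $(u^{k-1},\xi_k,v^k)$, $k=1,\dots,n$.

**Step 3.** If $\xi=(\xi_1,\dots,\xi_n)$ solves (1.1), stop.

**Step 4.** For every test whose visited cell is light, double the weights of the atoms in that cell. Set $t:=t+1$ and return to Step 1.

REMARK. Compatibility does not make $u^k-v^k$ small in norm, since a light cell can be a long interval. The analysis uses only signs and weights, which is why no condition number enters.

THEOREM 2.2. *Algorithm 2.1 is well defined. For fixed $\rho$, iteration $t$ takes time polynomial in $t$ and in the length of $M$, $q$ and the test family.*

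*Proof.* The chain in Lemma 2.1(a) is compatible for all weights, so Step 2 can always be carried out.

At iteration $t$, each $w_p$ is constant on at most $2t+1$ runs of atoms and has integer values at most $2^t$. We store it in this form. Cumulative weights are then easy to evaluate, so Step 1 takes polynomial time by binary search and continued fractions. All cell endpoints have length $O(\log Q)$. Steps 3 and 4 also take polynomial time.

For Step 2, fix $k$ and consider the following affine functions of $(s,\xi,s')\in T_k$:

- $\xi$ and $\eta_k+q_k$;
- $\lambda^Ts-c$, for every test $(k-1,\lambda)$ and every endpoint $c$ of its cells;
- $\lambda^Ts'-c$, for every test $(k,\lambda)$ and every endpoint $c$ of its cells.

These are $O(N^2)$ functions on a space of dimension at most $2\rho+1$. They therefore realize $O(N^{4\rho+2})$ sign vectors. We list all of them by inserting the functions one at a time and testing each extension by linear programming. For each realized sign vector we keep a rational point of polynomial length.

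A sign vector determines whether its point lies in $S_k$, whether its test values lie in $[-Q,Q)$, and which cells contain them. Discard the points that fail either of the first two conditions. Regard each remaining point as an arc in layer $k$ of a directed graph. Its tail is the list of cells containing the test values of $s$, and its head is the corresponding list for $s'$. At the cuts $0$ and $n$ the list is empty.

Every path through the $n$ layers gives a compatible chain, and every compatible chain gives such a path. One forward sweep through this graph of polynomial size finds a path. □

## 3. Global Linear Convergence

LEMMA 3.1. *If a compatible chain has $\xi\ne x^*$, then for some test $p$ it visits a light cell containing $\theta_p$.*

*Proof.* Put

$$\bar u^k=u^k-s^k(x^*),\qquad \bar v^k=v^k-s^k(x^*),\qquad \bar\xi=\xi-x^* .$$

Then $(\bar u^{k-1},\bar\xi_k,\bar v^k)\in T_k$. Any two nonnegative complementary pairs $(a,b)$ and $(a',b')$ satisfy $(a-a')(b-b')=-ab'-a'b\le0$. Hence

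$$\bar\xi_k\,\eta_k(\bar u^{k-1},\bar\xi_k,\bar v^k)\le0\qquad(k=1,\dots,n). \tag{3.1}$$

Suppose that

$$\operatorname{sign}\lambda^T\bar u^k=\operatorname{sign}\lambda^T\bar v^k\quad\text{for every test }(k,\lambda). \tag{3.2}$$

We have $\bar u^0=0\in C_0$. If $\bar u^{k-1}\in C_{k-1}$ and $k<n$, then (3.1) and Lemma 2.1(b) give $\bar v^k\in C_k$, and (3.2) gives $\bar u^k\in C_k$. Thus $\bar u^k\in C_k$ for all $k<n$.

Now argue backwards from $\bar v^n=0$. If $\bar v^k=0$, Lemma 2.1(b) gives $\bar\xi_k=0$ and $\bar u^{k-1}=0$. For $k>1$, the set $\Lambda_{k-1}$ contains the unit vectors, so (3.2) gives $\bar v^{k-1}=0$. We conclude that $\bar\xi=0$, a contradiction.

So (3.2) fails for some test $p=(k,\lambda)$. The numbers $\lambda^Tu^k$ and $\lambda^Tv^k$ are then distinct, and $\theta_p$ lies in the closed interval between them. The visited cell is an interval containing both numbers. It therefore contains $\theta_p$ and is not a single point. By (2.4), it is light. □

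Let $w_p^*$ be the weight that test $p$ gives to the atom containing $\theta_p$. At the start of iteration $t$, define the potential

$$\mu_t=\prod_p\frac{W_p}{w_p^*}.$$

It is used only in the analysis.

THEOREM 3.2. *Let $M$ be an integral $P$-matrix with a test family, and let $q$ be integral. If Algorithm 2.1 does not stop in iteration $t$, then*

$$\mu_{t+1}\le\frac{\sqrt e}{2}\,\mu_t. \tag{3.3}$$

*The algorithm returns $x^*$ after at most $1+6N\ln(2Q^3)$ iterations.*

*Proof.* Step 4 increases each $W_p$ by at most the weight of one light cell, which is at most $W_p/(2N)$. Thus $\prod_pW_p$ grows by a factor at most $(1+1/(2N))^N\le\sqrt e$. No $w_p^*$ decreases, and by Lemma 3.1 at least one doubles. This proves (3.3).

We have $\mu_0=(2Q^3)^N$ and $\mu_t\ge1$. Since $\ln(2/\sqrt e)>1/6$, Step 4 is executed at most $6N\ln(2Q^3)$ times. □

## 4. Polynomial Complexity

It remains to construct a small test family. Sorting the witnesses in (2.3) by their signs expresses $C_k$ as a union of $2^k$ polyhedral cones. We show that $O(n^4)$ cones suffice for a narrow matrix.

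Up to and including Theorem 4.3, $M$ is a narrow integral $P$-matrix.

For $0\le\ell<n$, let $a^\ell$ be a nonzero column of $M_{<\ell,>\ell}$, or the zero vector if there is none. By (1.2), $a^\ell$ spans the column space of this block. For $\tau\in R$, put

$$E_\ell(\tau)=\big\{M_{>\ell,<\ell}\,d:\ d\circ(M_{<\ell,<\ell}\,d+\tau a^\ell)\le0\big\}.$$

For $\ell=0$ and $\ell=1$ the vector $d$ is empty and $E_\ell(\tau)=\{0\}$.

LEMMA 4.1. *We have $E_\ell(\tau)=\tau E_\ell(1)$. The set $E_\ell(1)$ is a closed segment $[g^\ell_-,g^\ell_+]$, possibly a point. Each endpoint has the form*

$$-M_{>\ell,B}\,M_{BB}^{-1}a^\ell_B,\qquad B\subseteq\{1,\dots,\ell-1\}. \tag{4.1}$$

*Proof.* For $\tau\ne0$, the first assertion follows by scaling $d$. For $\tau=0$, the $P$-property forces $d=0$.

Put $A=M_{<\ell,<\ell}$. Two real numbers have a nonpositive product exactly when some convex combination of them is zero. Thus $d\circ(Ad+a^\ell)\le0$ if and only if

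$$(I-D+DA)\,d=-Da^\ell \tag{4.2}$$

for a diagonal matrix $D$ with entries in $[0,1]$.

The determinant of this system is affine in each $D_{ii}$. At each vertex of the cube of such matrices $D$, it equals a principal minor of $A$, the empty minor being one. It is therefore positive on the whole cube, and (4.2) has a unique solution $d(D)$, continuous in $D$. Hence $E_\ell(1)$ is a compact connected subset of $\operatorname{Im}M_{>\ell,<\ell}$. This space has dimension at most one, so $E_\ell(1)$ is a segment.

By Cramer's rule, a linear function of $d(D)$ is, in each variable $D_{ii}$, a quotient of affine functions with positive denominator. It is thus monotone in each $D_{ii}$ and attains its extreme values at vertices of the cube. At the vertex with support $B$, we have $d_B=-M_{BB}^{-1}a^\ell_B$, and the other entries of $d$ vanish. □

The next lemma gives a normal form for witnesses: after the last zero of the witness, all but three rows hold with equality.

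LEMMA 4.2. *For every $s\in C_k$ there are a witness $d$ and an index $\ell\in\{0,\dots,k\}$ such that $d_\ell=0$ if $\ell\ge1$, and*

$$r=M_{\le k,\le k}\,d+s_{\le k}$$

*has at most three nonzero entries with indices in $\{\ell+1,\dots,k\}$.*

*Proof.* For a witness $d$, let $\ell$ be the largest index with $d_\ell=0$, or $\ell=0$ if there is none. Put $F=\{\ell+1,\dots,k\}$ and $J=\{i\in F:r_i\ne0\}$. Choose $d$ so that $\ell$ is as large as possible and, subject to this, $|J|$ is as small as possible.

Suppose that $|J|\ge4$. Consider the equations

$$M_{<\ell,F}\,h=0,\qquad M_{>k,F}\,h=0,\qquad M_{F\setminus J,F}\,h=0$$

for $h\in R^F$. The three matrices have ranks at most $1$, $2$ and $|F|-4$. So there is a solution $h\ne0$, which we extend by zeros to $R^k$. All $d_i$ with $i\in F$ are nonzero. Replacing $h$ by $-h$ if necessary, we may assume that $d_ih_i<0$ for some $i\in F$.

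Move from $d$ to $d+\gamma h$ with $\gamma\ge0$. This leaves unchanged the vector $M_{>k,\le k}d$, the entries $d_i$ for $i\le\ell$, the entries $r_i$ for $i<\ell$, and the zero entries $r_i$ for $i\in F\setminus J$.

Let $\gamma>0$ be the first value at which one of the numbers $d_i$ ($i\in F$) or $r_i$ ($i\in J$) becomes zero. It exists by the choice of the sign of $h$. None of these numbers has changed sign, so $d+\gamma h$ is a witness for $s$. It has either a larger $\ell$, or the same $\ell$ and a smaller $J$. Both contradict the choice of $d$. □

THEOREM 4.3. *For a narrow integral $P$-matrix, each $C_k$ is a union of $O(n^4)$ polyhedral cones, each defined within $V_k$ by $O(1)$ inequalities. These descriptions, and a test family with $N=O(n^5)$, can be computed in polynomial time.*

*Proof.* Fix $1\le k<n$. Choose an index $\ell\in\{0,\dots,k\}$, a sign $\sigma=\pm1$, a set $J\subseteq F=\{\ell+1,\dots,k\}$ with $|J|\le3$, and signs $\epsilon_i=\pm1$ for $i\in J$. There are $O(n^4)$ choices.

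For each choice, let $K$ be the set of $s\in V_k$ for which there are $\alpha,\beta\ge0$ and $h\in R^F$ such that the vectors

$$g=\sigma(\alpha g^\ell_-+\beta g^\ell_+),\qquad r_F=g_F+M_{FF}h+s_F$$

satisfy

$$\begin{aligned}
&M_{<\ell,F}\,h+s_{<\ell}=\sigma(\alpha+\beta)a^\ell, && g_{>k}+M_{>k,F}\,h=s_{>k},\\
&r_i=0\quad(i\in F\setminus J), && \epsilon_ih_i\ge0\ge\epsilon_ir_i\quad(i\in J).
\end{aligned}\tag{4.3}$$

We claim that $C_k$ is the union of these cones.

Let $s\in K$ and put $\tau=\sigma(\alpha+\beta)$. By Lemma 4.1, $g\in E_\ell(\tau)$. So there is a vector $d'$ with

$$g=M_{>\ell,<\ell}\,d',\qquad d'\circ(M_{<\ell,<\ell}\,d'+\tau a^\ell)\le0 .$$

By (4.3), $(d',0,h)$ is a witness for $s$. When $\ell=0$, the witness is $h$ itself.

Conversely, let $s\in C_k$, take $d$ and $\ell$ from Lemma 4.2, and put $h=d_F$. Since $s\in V_k$, the vector $M_{<\ell,F}h+s_{<\ell}$ lies in $\operatorname{Im}M_{<\ell,>\ell}$. It thus equals $\tau a^\ell$ for some $\tau$. Then $g=M_{>\ell,<\ell}d_{<\ell}$ belongs to $E_\ell(\tau)$, and Lemma 4.1 supplies $\sigma,\alpha,\beta$. Take $J=\{i\in F:r_i\ne0\}$ and $\epsilon_i=-\operatorname{sign}r_i$. Now (4.3) holds, and the claim is proved.

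Next suppose that $g^\ell_\pm$ are known for all $\ell\le k$. The definition of $K$ consists of linear equations and at most eight linear inequalities in $(s,\alpha,\beta,h)$. Choose at most four entries of $s$ as coordinates on $V_k$. Map the solution space of the equations to these coordinates and the values of the inequality forms. The image is a subspace of $R^m$ with $m\le12$, and Gaussian elimination computes it.

Fourier–Motzkin elimination of the at most eight sign-constrained coordinates now describes $K$ by $O(1)$ homogeneous inequalities of polynomial length. Scale their normals to integer vectors. Let $\Lambda_k$ consist of these normals, for all the cones $K$, and the unit vectors. Signs on $\Lambda_k$ determine membership in every $K$, and hence in $C_k$.

It remains to compute the endpoints. Directly from the definitions,

$$E_\ell(1)=\{s_{>\ell}:\ s\in C_{\ell-1},\ s_{<\ell}=a^\ell\}\qquad(1\le\ell<n). \tag{4.4}$$

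If $M_{>\ell,<\ell}=0$, both endpoints are zero. Otherwise a nonzero row of this block gives a coordinate that parametrizes the line $\operatorname{Im}M_{>\ell,<\ell}$. Minimizing and maximizing that coordinate in (4.4) takes $O(n^4)$ linear programs over the pieces of $C_{\ell-1}$.

Starting from $C_0=\{0\}$, we thus compute $g^1_\pm,C_1,g^2_\pm,C_2,\dots$ in turn. Only the endpoints enter the definitions (4.3) at later stages. By (4.1), their lengths in lowest terms have a polynomial bound that does not depend on the stage. Hence the whole construction takes polynomial time. □

We pass to $P_0$-matrices by regularization. We use the following theorem of Facchinei and Kanzow [8], stated for affine maps: *if $M$ is $P_0$ and Assumption 1.1 holds, then the distance from the unique solution $x(\varepsilon)$ of the LCP with data $(M+\varepsilon I,q)$ to the solution set of (1.1) tends to zero as $\varepsilon\downarrow0$.*

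LEMMA 4.4. *Let $M$ be an integral $P_0$-matrix, let $q$ be integral, and let Assumption 1.1 hold. Put $\varepsilon_0=1/(2H)$, with $H$ as in (2.1), and let $B$ be the support of $x(\varepsilon_0)$. Then the system*

$$x\ge0,\qquad Mx+q\ge0,\qquad (Mx+q)_B=0,\qquad x_i=0\ \ (i\notin B) \tag{4.5}$$

*is feasible, and each of its solutions solves (1.1).*

*Proof.* Every minor of the matrix $(M+\varepsilon I,\,q)$ is an integer polynomial in $\varepsilon$. The absolute values of its coefficients sum to at most $H$. If the polynomial is nonzero, its lowest-order term dominates the others on $(0,\varepsilon_0]$. So every minor has constant sign on this interval.

Consider the complementary basic solution of the regularized problem that belongs to $B$. Each basic variable is, up to a fixed sign, such a minor divided by $\det(M_{BB}+\varepsilon I)>0$. The basic variables are nonnegative at $\varepsilon_0$, and hence on all of $(0,\varepsilon_0]$. This basic solution therefore equals $x(\varepsilon)$ throughout the interval.

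By the cited theorem, $x(\varepsilon)$ has an accumulation point as $\varepsilon\downarrow0$. That point satisfies (4.5). The last assertion is immediate. □

THEOREM 4.5. *Fix an integer $m\ge0$. There is a deterministic polynomial-time algorithm that returns an exact solution of (1.1) for all rational data such that*

*(a) $M$ is a $P_0$-matrix,*

*(b) Assumption 1.1 holds, and*

*(c) $M$ becomes narrow after at most $m$ rows and the corresponding columns are deleted.*

*In particular, every rational pentadiagonal $P$-matrix LCP can be solved in polynomial time.*

*Proof.* Clear denominators. Adding $\varepsilon_0I$ does not affect (c), and $\varepsilon_0$ has polynomial length. By Lemma 4.4, it suffices to treat $P$-matrices and then solve (4.5). We may again take the data to be integral.

Let $m=0$. Theorem 4.3 gives a test family of polynomial length, so $N$ and $\log Q$ are polynomially bounded. Theorem 3.2, together with Theorem 2.2 for $\rho=2$, shows that Algorithm 2.1 finds $x^*$ in polynomial time. The case $n=1$ is trivial.

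For $m>0$ we use induction and the standard bisection on one variable. A set of indices as in (c) can be found by enumeration. If it is empty, we are done; otherwise let $j$ belong to it.

For $\tau\ge0$, define $z(\tau)$ by fixing $z_j=\tau$ and solving the complementarity conditions of the other rows. By induction, this takes polynomial time for rational $\tau$. Put $f(\tau)=(Mz(\tau)+q)_j$. If $\tau\ne\tau'$, the vector $d=z(\tau)-z(\tau')$ satisfies $d_i(Md)_i\le0$ for $i\ne j$. The $P$-property gives $d_j(Md)_j>0$, so $f$ is strictly increasing.

If $f(0)\ge0$, then $x^*=z(0)$. Otherwise $x_j^*$ is the zero of $f$. It lies in $[0,H]$ and has denominator at most $H$, where $H$ refers to the current data. We recover it by $O(\log H)$ bisection steps and continued fractions, and return $z(x_j^*)$. Every recursive call has polynomial length, and the depth is at most $m$. □

COROLLARY 4.6. *Whether a rational narrow matrix is a $P$-matrix, and whether it is a $P_0$-matrix, can be decided in polynomial time.*

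*Proof.* Clear denominators, and examine the leading principal submatrices in order. Suppose that $M_{<k,<k}$ is known to be a $P$-matrix. The construction of $C_{k-1}$ in Theorem 4.3 uses the $P$-property only inside this submatrix, so it can be carried out.

The matrix $M_{\le k,\le k}$ fails to be a $P$-matrix exactly when $d\circ M_{\le k,\le k}d\le0$ for some $d$ with $d_k=1$. Equivalently, some $s\in C_{k-1}$ satisfies

$$s_{<k}=M_{<k,k},\qquad s_k+M_{kk}\le0 .$$

This is decided by $O(n^4)$ linear programs.

Finally, the principal minors of $M+\varepsilon I$ have constant sign on $(0,\varepsilon_0]$, as in the proof of Lemma 4.4. Hence $M$ is $P_0$ if and only if $M+\varepsilon_0I$ is a $P$-matrix. □

## 5. Examples and Limits

We report no numerical experiments. With $N=O(n^5)$ and $\rho=2$, the estimate in Theorem 2.2 allows $O(n^{50})$ sign vectors per layer, and we have not tried to reduce it. This section describes the scope of Theorem 4.5 instead.

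EXAMPLE 5.1. The three test families of variable dimension in [17] are narrow.

- The Murty matrix has ones on the diagonal, twos above it and zeros below it, so each block in (1.2) is constant.
- The Fathi matrix has $M_{ij}=4\min\{i,j\}-2$ for $i\ne j$, so each block has equal rows or equal columns.
- The Ahn matrix is tridiagonal, so the blocks vanish.

Every block tridiagonal matrix with $2\times2$ blocks is also narrow, since each block in (1.2) then has at most one nonzero row or at most one nonzero column. Narrowness is preserved by transposition, by diagonal scaling and by adding any tridiagonal matrix. Periodic pentadiagonal matrices satisfy condition (c) of Theorem 4.5 with $m=2$.

EXAMPLE 5.2. The handicap of a matrix $A$ is the least $\kappa\ge0$ such that, for all $d$,

$$(1+4\kappa)\sum_{d_i(Ad)_i>0}d_i(Ad)_i+\sum_{d_i(Ad)_i<0}d_i(Ad)_i\ge0 .$$

For $\gamma>0$, the matrix

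$$\begin{pmatrix}1&\gamma&0\\0&1&\gamma\\ \gamma&0&1\end{pmatrix}$$

is a pentadiagonal $P$-matrix of the cyclic type used by Morris [14]. Let $M$ be any $P$-matrix containing it as a principal submatrix, and let $D$ be a positive diagonal matrix. Among the three cyclically consecutive pairs $(i,j)$ of this submatrix, one has $D_{ii}\ge D_{jj}$.

Take $d_i=-\gamma/2$, $d_j=1$ and all other entries zero. Then $d_i(DMd)_i=-D_{ii}\gamma^2/4$ and $d_j(DMd)_j=D_{jj}$. So the handicap of $DM$ satisfies $1+4\kappa\ge\gamma^2/4$. The bounds of [7, 12, 13] are therefore exponential in the bit length of $\gamma$ on this class.

The next result adapts the knapsack construction in [12]. It shows that Assumption 1.1 cannot be omitted from Theorem 4.5 unless P = NP.

PROPOSITION 5.3. *Solvability of (1.1) is NP-complete for rational narrow $P_0$-matrices.*

*Proof.* Membership in NP is standard. Take a subset sum instance with positive integers $c_1,\dots,c_m$ and target $b$. Order the variables as $w_1,u_1,v_1,\dots,w_m,u_m,v_m,z_1,z_2$, and give them the slacks

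$$y(w_j)=v_j-u_j,\qquad y(u_j)=0,\qquad y(v_j)=c_j-u_j,$$

$$y(z_1)=\sum_ju_j-b,\qquad y(z_2)=b-\sum_ju_j .$$

Listing the $u_j$ first and the $v_j$ next makes the matrix strictly triangular, so it is $P_0$. In the original order, each upper block in (1.2) has at most one nonzero entry. In each lower block, only the rows of $z_1$ and $z_2$ can be nonzero, and they are proportional. So the matrix is narrow.

In a solution, $u_j>0$ implies $v_j>0$ and hence $u_j=c_j$. Also $\sum_ju_j=b$. Conversely, a subset with sum $b$ gives a solution with $u_j=v_j\in\{0,c_j\}$ and all other variables zero. □

Recognizing general $P$-matrices is coNP-complete [4]. One border on the Murty matrix already gives this hardness.

PROPOSITION 5.4. *Recognizing $P$-matrices, and recognizing $P_0$-matrices, is coNP-complete for rational matrices satisfying $\operatorname{rank}M_{<\ell,>\ell}\le1$ and $\operatorname{rank}M_{>\ell,<\ell}\le2$ for all $\ell$.*

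*Proof.* A principal minor certifies a negative answer. For hardness, take a subset sum instance as above with $b>0$, and put

$$K=b+\sum_jc_j,\qquad a_{2j-1}=3^jK,\qquad a_{2j}=3^jK+c_j .$$

Let $G$ be the transposed Murty matrix of order $2m$, let $\mathbf 1$ be the vector of ones, and set

$$M=\begin{pmatrix}G&-a\\ (a-2b\mathbf 1)^T& b^2-\tfrac12\end{pmatrix}.$$

The rank bounds hold, and all principal minors of $G$ equal one.

For $B\subseteq\{1,\dots,2m\}$, put $d=G_{BB}^{-1}a_B$ and $p_B=\mathbf 1^Td$. Since $G_{BB}+G_{BB}^T=2\cdot\mathbf 1\mathbf 1^T$, we have $a_B^Td=d^TG_{BB}d=p_B^2$. The principal minor on $B\cup\{2m+1\}$ is therefore

$$(p_B-b)^2-\tfrac12 .$$

Forward substitution shows that $p_B$ is obtained from $0$ by applying the maps $p\mapsto a_i-p$ for $i\in B$ in increasing order. In particular, $p_B$ is an integer.

If $B$ is a union of pairs $\{2j-1,2j\}$, then $p_B$ is the sum of the corresponding $c_j$. Otherwise, let $j$ be the largest index whose pair is split by $B$. Then

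$$|p_B|\ge3^jK-\sum_{1\le i<j}3^iK-\sum_ic_i>b .$$

Thus $M$ has a negative principal minor if some subset has sum $b$, and it is a $P$-matrix otherwise. □

## 6. Conclusions

For rational narrow $P_0$-matrices, a nonempty bounded solution set is enough for exact solvability in polynomial time. This class includes all pentadiagonal matrices and all block tridiagonal matrices with $2\times2$ blocks. The proof combines a reweighting scheme, whose contraction factor does not depend on the data, with a description of the sign-reversal cones by $O(n^4)$ polyhedral pieces.

We have not settled the question of [9] for seven or more diagonals, or for a fixed one-sided bandwidth. Theorems 2.2 and 3.2 apply to $P$-matrices of any fixed bandwidth once a test family of polynomial length is available. However, explicit descriptions of the cones $C_k$ also decide the $P$-property. By Proposition 5.4, they cannot be computed in polynomial time when the second rank bound in (1.2) is raised to two, unless P = NP. An extension to all matrices of bounded off-diagonal rank must therefore avoid computing these cones in full.

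## References

1. Burke, J. and Xu, S. (1998), The global linear convergence of a non-interior path-following algorithm for linear complementarity problems, *Mathematics of Operations Research* 23, 719–734.
2. Clarkson, K. L. (1995), Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* 42, 488–499.
3. Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992), *The Linear Complementarity Problem*, Academic Press, Boston.
4. Coxson, G. E. (1994), The P-matrix problem is co-NP-complete, *Mathematical Programming* 64, 173–178.
5. Cryer, C. W. (1983), The efficient solution of linear complementarity problems for tridiagonal Minkowski matrices, *ACM Transactions on Mathematical Software* 9, 199–214.
6. Dai, Y.-H., Diao, R., Liu, X.-W. and Zhang, R.-J. (2026), Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.
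7. E.-Nagy, M. and Végh, L. A. (2026), Handicap reduction for linear complementarity problems, arXiv:2605.10701.
8. Facchinei, F. and Kanzow, C. (1999), Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM Journal on Control and Optimization* 37, 1150–1161.
9. Gärtner, B. and Sprecher, M. (2012), A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, *Operations Research Letters* 40, 484–486; arXiv:1112.0217.
10. Huang, Z.-H., Qi, L. and Sun, D. (2004), Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Mathematical Programming* 99, 423–441.
11. Kearns, M., Littman, M. L. and Singh, S. (2001), Graphical models for game theory, in *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 253–260.
12. Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin.
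13. Ma, H., Végh, L. A. and Vladu, A. (2026), Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
14. Morris, W. D. (2002), Randomized pivot algorithms for P-matrix linear complementarity problems, *Mathematical Programming* 92, 285–296.
15. Qi, L., Sun, D. and Zhou, G. (2000), A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Mathematical Programming* 87, 1–35.
16. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.
17. Zhang, L. and Zhang, X. (2003), Global linear and quadratic one-step smoothing Newton method for $P_0$-LCP, *Journal of Global Optimization* 25, 363–376.
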